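# Laws of Large Numbers for Exchangeable Arrays with Higher-Order Fixed Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** Models for data indexed by $k$ units often give a free parameter to every unit, every pair of units or, more generally, every group of at most $r<k$ units. We study how much such fixed effects can overfit when the data form a dissociated exchangeable array, the criterion is bounded and the effects take finitely many values. No model is assumed to be correct. For separately exchangeable arrays with $n$ units per dimension, the criterion maximized over the effects converges to its population value at rate $n^{-1/2^r}$. For $r\ge2$, this holds uniformly over bounded Donsker classes. Once the number of values exceeds a constant depending on $r$, the rate is optimal in the worst case up to logarithmic factors, even among all estimators. For jointly exchangeable arrays we prove the same lower bound and the upper bound $n^{-1/(2\cdot r!)}$. These two match for $r\le2$ only.

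**Keywords:** exchangeable arrays, empirical processes, fixed effects, minimax rates.

## 1 Introduction

Exchangeable arrays describe data in which observations are dependent as soon as they share a unit. Davezies, D'Haultfœuille and Guyonvarch (2021) showed that the usual uniform laws of large numbers and central limit theorems remain true for such arrays. With $n$ units, sample criteria converge at rate $n^{-1/2}$, uniformly over a fixed class of functions.

Many estimators used with these data fall outside that theory, because they contain fixed effects. A blockmodel gives each node a group. A three-way gravity equation has an effect for each exporter-year, importer-year and exporter-importer pair. The existing asymptotic theory mostly assumes a correctly specified model (e.g., Bonhomme and Manresa, 2015; Fernández-Val and Weidner, 2016; Weidner and Zylkin, 2021). We ask what exchangeability alone guarantees. With effects on $r$-tuples there are about $n^r$ parameters for $n^k$ observations. Counting parameters therefore suggests that overfitting is at most of order $n^{-1/2}$ whenever $r<k$.

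For $r=1$ this is correct. Choi and Wolfe (2014) obtained the rate $n^{-1/4}$ for bipartite blockmodels, and Choi (2017) essentially reached $n^{-1/2}$. The same question arises in the subsampling of dense constraint satisfaction problems (Goldreich et al., 1998; Alon et al., 2003). There, the optimal rate was recently obtained by Bender and Krauthgamer (2026) and He (2026) for maximum cuts, and by Bei and Wu (2026) in general. Bernasconi et al. (2026) give bounds polynomial in $k$. We claim no novelty for the rate when $r=1$. For $r\ge2$, convergence was studied in connection with nondeterministic property testing (Lovász and Vesztergombi, 2013). The explicit sample sizes that we know of are iterated exponentials (Gishboliner and Shapira, 2014; Karpinski and Markó, 2015).

We show that parameter counting is wrong for every $r\ge2$. Consider separately exchangeable arrays, bounded criteria and effects with a fixed, sufficiently large number of values. Up to logarithmic factors, the worst-case rate is

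$$n^{-1/2^r}.$$

It is $n^{-1/4}$ with pair effects and $n^{-1/8}$ with triple effects, however large $k$ is. The lower bound applies to all estimators, so no bias correction can restore the usual rate.

The upper bound rests on one observation. When the other effects are held fixed, choosing the effects that involve a given unit is a problem of order $r-1$. If the value of that problem can be estimated from few cells of the array, then the other effects have small entropy, however many they are. We construct such estimators by induction, and each step squares the number of cells. The lower bound shows that this squaring is real: using probabilistically checkable proofs, each additional order nearly squares the number of units that the effects can memorize.

For jointly exchangeable arrays we obtain the sharp exponent when $r\le2$ and a polynomial rate for all $r$. As an application, estimating the distance to a graph or hypergraph property requires only polynomially more vertices than testing it.

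Section 2 gives the set-up and the main results. Section 3 extends them to jointly exchangeable and partly observed arrays. Section 4 contains two applications, and Section 5 concludes. Appendix A states three key lemmas, and Appendix B contains all proofs.

## 2 Set-up and main results

### 2.1 Set-up

Write $[n]=\{1,\dots,n\}$. We observe variables $Y_{\mathbf i}$, with values in a Polish space $\mathcal Y$, for $\mathbf i\in[n_1]\times\dots\times[n_k]$. Let $\mathbf n=(n_1,\dots,n_k)$, $\underline n=\min_j n_j$ and $\mathbf 1=(1,\dots,1)$.

**Assumption 1.** The law of $(Y_{\mathbf i})_{\mathbf i\in\mathbb N^k}$ is invariant under separate permutations of the $k$ indices. Subarrays with no unit in common are independent.

Let $P$ be the law of $Y_{\mathbf 1}$. Fix $1\le r<k$ and a set $\mathcal A$ of $q<\infty$ *labels*, the possible values of an effect. Let $\mathcal J=\{J\subseteq[k]:|J|\le r\}$. The *faces* of $\mathbf i$ are the subtuples $\mathbf i_J=(i_j)_{j\in J}$ with $J\in\mathcal J$. A *labeling* $a$ gives every face a label $a_J(\mathbf i_J)\in\mathcal A$. We write $a_{\mathbf i}=(a_J(\mathbf i_J))_{J\in\mathcal J}$.

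A *criterion* is a measurable map $f:\mathcal Y\times\mathcal A^{\mathcal J}\to[-1,1]$. Its profiled sample and population values are

$$M_{\mathbf n}(f)=\max_a\frac1{n_1\cdots n_k}\sum_{\mathbf i}f(Y_{\mathbf i},a_{\mathbf i}),\qquad M(f)=\sup_A\mathbb E f(Y_{\mathbf 1},A_{\mathbf 1}).$$

The supremum is over random labelings $A$, possibly on a larger probability space, such that $(Y_{\mathbf i},A_{\mathbf i})_{\mathbf i\in\mathbb N^k}$ is separately exchangeable. Thus $M_{\mathbf n}$ is the best fit with fixed effects, and $M$ is the best fit with arbitrarily correlated random effects.

A special case will be used throughout. A *game* of arity $k$ and order $r$ consists of a product $X=X_1\times\dots\times X_k$ of finite sets and a payoff $g:X\times\mathcal A^{\mathcal J}\to[-1,1]$. Let $X_J=\prod_{j\in J}X_j$. A *strategy* is a family of maps $b_J:X_J\to\mathcal A$, $J\in\mathcal J$. For a product probability $\mu$ on $X$, put

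$$v_\mu(g,b)=\int g\big(x,(b_J(x_J))_J\big)\,d\mu(x),\qquad \operatorname{val}_\mu(g)=\max_b v_\mu(g,b).$$

The game *generates* an array as follows. Each unit of dimension $j$ independently draws a *type* from $\mu_j$, and $Y_{\mathbf i}$ is the payoff table $g(x,\cdot)$ at the types $x$ of $\mathbf i$. The associated criterion is $f_0(y,a)=y(a)$.

**Lemma 2.1.** *Under Assumption 1, $\mathbb EM_{\mathbf n}(f)$ is nonincreasing in each $n_j$ and tends to $M(f)$ as $\underline n\to\infty$. For an array generated by a game, $M(f_0)=\operatorname{val}_\mu(g)$.*

### 2.2 Uniform laws of large numbers

To allow for common parameters, we consider a class $\mathcal F$ of criteria.

**Assumption 2.** Every element of $\mathcal F$ is a pointwise limit of a sequence from a fixed countable subclass. For each $a\in\mathcal A^{\mathcal J}$, the class $\{f(\cdot,a):f\in\mathcal F\}$ is $P$-Donsker for i.i.d. samples.

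Either of the entropy conditions used for the central limit theorem of Davezies et al. (2021) implies the Donsker requirement.

**Theorem 2.1.** *Suppose that Assumption 1 holds.*

1. *For every criterion $f$, $\ \mathbb E|M_{\mathbf n}(f)-M(f)|\le C\,\underline n^{-1/2^r}$, where $C$ depends only on $k$ and $q$.*
2. *If $r\ge2$ and Assumption 2 holds, then for some $C'$ depending only on $k,q,\mathcal F,P$,*
$$\mathbb E\sup_{f\in\mathcal F}|M_{\mathbf n}(f)-M(f)|\le C'\,\underline n^{-1/2^r}.$$

No smoothness, concavity or uniqueness of the optimal effects is required.

### 2.3 Optimality of the rate

**Theorem 2.2.** *For each $r$ there is $q_r$ such that the following holds for $q\ge q_r$ and $k>r$. There are $c,c'>0$, depending only on $k$, such that with $\mathbf n=(n,\dots,n)$ and $\rho_n=c\,n^{-1/2^r}(\log n)^{-c'}$:*

1. *A single array satisfying Assumption 1 has $\mathbb EM_{\mathbf n}(f_0)-M(f_0)\ge\rho_n$ for all $n\ge k$.*
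2. *For every $n\ge k$ and every estimator $\widehat M$ based on the sample, some array satisfying Assumption 1 has $\mathbb E|\widehat M-M(f_0)|\ge\rho_n$.*

The standard deviation of $M_{\mathbf n}$ is always $O(n^{-1/2})$; see Section B.4. Hence, for $r\ge2$, the array in Part 1 has $\sqrt n(M_{\mathbf n}-M)\to\infty$ in probability. The theorem concerns the worst case. Particular models may converge faster.

### 2.4 Application to M-estimators

Let $r\ge2$, let $\mathcal F=\{f_\theta:\theta\in\Theta\}$, and let $\widehat\theta$ be a measurable maximizer of $M_{\mathbf n}(f_\theta)$. Under Assumptions 1 and 2, Theorem 2.1 gives

$$\mathbb E\Big[\sup_\theta M(f_\theta)-M(f_{\widehat\theta})\Big]\le2C'\,\underline n^{-1/2^r}.$$

So $\widehat\theta$ is consistent whenever $\theta\mapsto M(f_\theta)$ has a well-separated maximum. For a three-way regression with a bounded loss and grouped pair effects, this excess risk is $O(\underline n^{-1/4})$ under arbitrary misspecification.

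## 3 Extensions

### 3.1 Jointly exchangeable arrays

Now let $\mathbf i$ range over $k$-tuples of distinct units from one population, of which $n\ge k$ are observed. Let $\mathbf 1=(1,\dots,k)$.

**Assumption 3.** The law of $(Y_{\mathbf i})$ is invariant when one permutation is applied to all indices. Subarrays on disjoint sets of units are independent.

A labeling now assigns a label to each set of at most $r$ units, and $a_{\mathbf i}$ lists the labels of the sets $\{i_j:j\in J\}$, $J\in\mathcal J$. We define $M_n(f)$ and $M(f)$ as before, averaging over tuples of distinct units and using joint exchangeability.

**Theorem 3.1.** *Suppose that Assumption 3 holds, and let $p_r=2\cdot r!$.*

1. *For every criterion $f$, $\ 0\le\mathbb EM_n(f)-M(f)\le C\,k^{r+1/2}\,n^{-1/p_r}$, where $C$ depends only on $r$ and $q$.*
2. *If $r\ge2$ and Assumption 2 holds, then $\mathbb E\sup_{\mathcal F}|M_n(f)-M(f)|=O(n^{-1/p_r})$.*
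3. *Theorem 2.2 holds with Assumption 3 in place of Assumption 1.*

Since $p_2=4$, the exponent for pair effects is again sharp. For $r\ge3$ we do not close the gap between $2^r$ and $p_r$.

### 3.2 Partly observed arrays

Only a small part of an array is needed to estimate its value.

**Proposition 3.1.** *For a game of order $r$, a known product measure $\mu$ and $\varepsilon\in(0,1]$, the value can be estimated with mean absolute error at most $\varepsilon$ from $C(k,q)\,\varepsilon^{-2^{r+1}}$ payoff tables. Their locations are random and do not depend on the payoff. If $q\ge q_{r+1}$, no scheme of this kind achieves a smaller exponent for all games and product measures.*

## 4 Applications to tensors and hypergraphs

### 4.1 Sampling the cut norm of a tensor

For $T:X\to[-1,1]$, consider the norm that governs quasirandomness of hypergraphs,

$$\|T\|_\square=\max_{b_1,\dots,b_k}\int T(x)\prod_{j=1}^kb_j(x_{[k]\setminus\{j\}})\,d\mu(x),$$

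where the $b_j$ take values in $\{-1,1\}$. This is the value of a game of order $k-1$. Let $T_n$ be the subtensor on $n$ random indices per dimension. Lemma 2.1 and Theorem 2.1 give

$$0\le\mathbb E\|T_n\|_\square-\|T\|_\square\le C_k\,n^{-1/2^{k-1}}.$$

We do not claim that the exponent is sharp for this particular payoff.

### 4.2 Testing versus estimating a property

The distance between two $r$-uniform hypergraphs on $N$ vertices is the fraction of $r$-sets on which they differ. Let $\mathcal P$ be a nonempty property of such hypergraphs.

**Corollary 4.1.** *Let $\varepsilon\in(0,1)$. Suppose that a test inspects the hypergraph induced on $k>r$ random distinct vertices. Suppose that it accepts members of $\mathcal P$, and rejects hypergraphs at distance more than $\varepsilon$ from $\mathcal P$, each with probability at least $1-\varepsilon$. Then the distance to $\mathcal P$ can be estimated within $2\varepsilon$, with probability at least $2/3$, from at most $C_r(k^{r+1/2}/\varepsilon)^{2\cdot r!}$ vertices.*

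For graphs this is $O(k^{10}/\varepsilon^4)$. Fischer and Newman (2007) proved the qualitative statement for graphs. The best general bound that we know of, due to Gishboliner et al. (2023), is doubly exponential in $k$.

## 5 Conclusion

For separately exchangeable arrays, bounded criteria and finitely many labels, each additional order of fixed effects squares the worst-case number of units needed for a given accuracy, up to logarithms. The root-$n$ theory survives unit effects but not pair effects.

We have not determined the sharp exponent for jointly exchangeable arrays when $r\ge3$, nor whether the logarithms in Theorem 2.2 can be removed. Unbounded criteria and continuous effects are also left open.

## Appendix A. Key lemmas

For a finite class $\mathcal H$ of $[-1,1]$-valued functions on a finite set $Z$, let

$$\mathfrak R_n(\mathcal H)=\max_{z_1,\dots,z_n}\mathbb E\max_{h\in\mathcal H}\Big|\frac1n\sum_{j=1}^n\epsilon_jh(z_j)\Big|,$$

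where the $\epsilon_j$ are independent random signs. The first lemma is a form of Maurey's empirical method; see also Kremer et al. (1999).

**Lemma A.1.**

1. *Let $p>2$ and $K\ge1$. Suppose that for each $\eta\in(0,1]$ there are random functions $(\widehat h)_{h\in\mathcal H}$ with $\mathbb E(\widehat h(z)-h(z))^2\le\eta^2$ for all $h$ and $z$. Suppose also that $\log|\{\widehat h:h\in\mathcal H\}|\le(K/\eta)^p$ for every realization. Then $\mathfrak R_n(\mathcal H)\le C_pKn^{-1/p}$.*
2. *Suppose that each $h$ equals $\max_{c\in[q]}\mathbb E_\zeta\varphi_{h,c,\zeta}$, where the law of $\zeta$ is fixed and $|\varphi_{h,c,\zeta}|\le1$. Suppose that for each $(c,\zeta)$, at most $N$ different functions $\varphi_{h,c,\zeta}$ occur. Then $\mathfrak R_n(\mathcal H)\le Cq\sqrt{\log(2N)/n}$.*

The second lemma needs three definitions.

**Links.** Fix a game of order $r\ge1$, a coordinate $i$, a point $z\in X_i$ and a strategy $b$. Set $x_i=z$ and freeze the labels $b_J$ with $i\notin J$. The remaining labels $b_J(z,\cdot)$, $i\in J$, form a strategy for a game of arity $k-1$ and order $r-1$, called the *link*. Let $\Phi_i^b(z)$ be its value under $\bigotimes_{j\ne i}\mu_j$. Links at different points $z$ share no free label, so

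$$v_\mu(g,b)\le\mu_i\Phi_i^b,\qquad\operatorname{val}_\mu(g)=\max_b\mu_i\Phi_i^b.\tag{A.1}$$

**Thin sets.** For an integer $m\ge1$, put $m_j=m^{2^{j-1}}$ for $j\ge1$, $m_0=m$, and $m_j=1$ for $j<0$. For $s\in\mathbb Z$ let

$$F_s(l)=m_sm_{s-1}\cdots m_{s-l+1},\qquad F_s(0)=1.$$

A set $D\subseteq X_K$ is *$s$-thin* if, for every $K'\subseteq K$, its projection $D|_{K'}$ has at most $CF_s(|K'|)$ points. Here and in Section B.3, $C$ is a nonrandom constant that depends only on $k$ and $q$ and may change from line to line.

**Local rules.** A *design* is a family $D=(D_I)_{I\in\mathcal J}$ with $D_I\subseteq X_{[k]\setminus I}$. It is $s$-thin if each $D_I$ is $(s-|I|)$-thin. The *view* of a face $x_J$ is

$$V_D(x_J)=\{(x_I,y):I\subseteq J,\ y\in D_I\}\subseteq X.$$

A *$D$-local rule* $R$ maps payoffs to strategies in such a way that the label of $R(g)$ at $x_J$ depends on $g$ only through its tables on $V_D(x_J)$.

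**Lemma A.2.** *Consider games of order $r$ and arity $k>r\ge0$, with a product measure $\mu$.*

1. *If $r\ge1$ and $\lambda_i$ is the empirical measure of $n$ independent draws from $\mu_i$, then $\mathbb E\max_b|(\lambda_i-\mu_i)\Phi_i^b|\le Cn^{-1/2^r}$.*
2. *For each $m$ there is a random triple $(D,R,\widehat v)$, whose law does not depend on $g$, with the following properties. The design $D$ is $r$-thin, $R$ is a $D$-local rule, and $\widehat v(g)$ depends only on the tables on $D_\emptyset$. For every $g$,*
$$\mathbb Ev_\mu(g,R(g))\ge\operatorname{val}_\mu(g)-\frac C{\sqrt m},\qquad\mathbb E|\widehat v(g)-\operatorname{val}_\mu(g)|\le\frac C{\sqrt m}.$$

The idea of guessing an optimal solution on a small sample and extending it greedily goes back to Goldreich et al. (1998) for $r=1$. Thinness is what allows it to be iterated with no loss in the exponent.

The last lemma drives the lower bounds. Let $W=W_1\times\dots\times W_r$ be a product of finite probability spaces. A *state* is a map $b:W\to\{-1,1\}$. A *certificate* $c$ is a family of maps $c_K:W_K\to\mathcal C$, $K\subsetneq[r]$, where $\mathcal C$ is finite. Given a $[-1,1]$-valued function $G$, an address $t\in[L]$ and a bit $u$, define

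$$\Psi(t,u,b)=\max_c\mathbb E_w\,G\big(t,u,w,b(w),(c_K(w_K))_K\big).$$

We call this a *memory of depth $r$, size $L$ and margin $\delta\in(0,1]$* if:

- **(M1)** for each $y\in\{0,1\}^L$, some state $b$ has $\Psi(t,y_t,b)\ge0$ for all $t$;
- **(M2)** for each state $b$ and each random pair $(t,u)$ with $t$ uniform, some $y\in\{0,1\}^L$ has $\mathbb E\Psi(t,u,b)\le-\delta\,\mathbb P(u\ne y_t)$.

In words, any string can be stored, and readers who disagree about it pay a penalty.

**Lemma A.3.** *For all $r\ge1$ and $n\ge2$, there is a memory of depth $r$, size $L\ge25n$ and margin $\delta\ge c\,n^{-1/2^r}(\log n)^{-c'}$. The constants $c,c'>0$ and $|\mathcal C|$ depend only on $r$.*

## Appendix B. Proofs

### B.1 Lemma 2.1

For a fixed labeling, the sample criterion is the average of the criteria obtained by deleting one unit of dimension $j$. Maximizing and taking expectations gives monotonicity. Clearly $\mathbb EM_{\mathbf n}\ge M$.

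Conversely, let $A^N$ be chosen uniformly among the optimal labelings of $[N]^k$, and extend it by a constant. The law of $(Y,A^N)$ is invariant under permutations of the first $N$ units. These laws are tight, and each limit point is exchangeable. The marginal law of $Y$ is fixed, so we may approximate each $f(\cdot,a)$ in $L^1(P)$ by bounded continuous functions. It follows that $\mathbb Ef(Y_{\mathbf 1},A^N_{\mathbf 1})=\mathbb EM_{(N,\dots,N)}$ passes to the limit. Hence $\lim\mathbb EM_{\mathbf n}\le M$.

Now let the array be generated by a game, and fix a labeling. For each type present in each dimension, choose independently a uniform representative among the units of that type. Give every face the label of the face formed by its representatives. The expected criterion is unchanged. So some optimal labeling depends only on types, and $M_{\mathbf n}$ is the value of the game under the empirical type frequencies. This tends to $\operatorname{val}_\mu(g)$. ∎

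The first two paragraphs apply equally under Assumption 3. The third does too, provided that the payoff vanishes on tuples with a repeated type. We refer to it as the *representative argument*.

### B.2 Lemma A.1

**Part 1.** Fix $z_1,\dots,z_n$. Take a subset of $\mathcal H$ whose elements are more than $4\eta$ apart in the empirical $L^2$ norm. By Markov's inequality, each element has $\|\widehat h-h\|\le2\eta$ with probability at least $3/4$. In some realization this holds for at least half of the elements, and their functions $\widehat h$ are then distinct. So the covering numbers satisfy $\log N(4\eta)\le\log2+(K/\eta)^p$. Dudley's bound gives, for every $\tau>0$,

$$\mathfrak R_n\le C_p\big(\tau+n^{-1/2}K^{p/2}\tau^{1-p/2}\big).$$

Take $\tau=Kn^{-1/p}$.

**Part 2.** Adjoin the zero function to each class, so that the absolute value can be dropped at the cost of a factor 2. The identity $\max(u,v)=(u+v+|u-v|)/2$ and the contraction principle show that the Rademacher average of pointwise maxima is at most the sum of the $q$ separate averages. In each of these, move $\mathbb E_\zeta$ outside the maximum over $h$. Then apply the maximal inequality for $N+1$ sub-Gaussian variables. ∎

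### B.3 Lemma A.2

The function $F_s(l)$ is nondecreasing in $s$ and $l$, and $F_s(l+l')=F_s(l)F_{s-l}(l')$. Also $m_0m_1\cdots m_{r-1}=m_r$ for $r\ge1$. This gives three facts.

- **(T1)** Singletons are $s$-thin for every $s$. Thinness is preserved by projections, by unions of boundedly many sets, and by increasing $s$.
- **(T2)** If $D\subseteq X_K$ is $s$-thin, and $D'$ is $(s-|K|)$-thin on coordinates disjoint from $K$, then $D\times D'$ is $s$-thin. Indeed, $F_s(l)F_{s-|K|}(l')\le F_s(l+l')$ for $l\le|K|$.
- **(T3)** For $r\ge1$, an $(r-1)$-thin set has at most $Cm_r$ points.

We use induction on $r$, for all arities at once. When $r=0$, a strategy is a single label. Let $D_\emptyset$ consist of $m$ draws from $\mu$, and let $R$ and $\widehat v$ be the empirical maximizer and maximum. This proves Part 2 for $r=0$.

Now let $r\ge1$ and assume Part 2 at order $r-1$.

**First step: proof of Part 1.** By symmetrization, it suffices to bound $\mathfrak R_n(\{\Phi_i^b\}_b)$. For $r=1$, use Lemma A.1.2, with $\zeta$ the other $k-1$ coordinates and $N\le q^k$.

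For $r\ge2$, apply the estimator of order $r-1$ to every link, using the same randomness for all $z$ and $b$. Take the median of five independent repetitions. By Markov's inequality, its error exceeds $t$ with probability at most $10(C/(t\sqrt m))^3$. So its mean squared error is at most $C/m$.

By (T3), the median reads at most $Cm_r$ tuples. As a function of $z$, it is determined by the labels of $b$ on the faces of these tuples. There are therefore at most $\exp(Cm_r)$ such functions. With $m=\lceil C/\eta^2\rceil$ we have $m_r\le C\eta^{-2^r}$. Lemma A.1.1 with $p=2^r$ proves Part 1.

We record a consequence. For product measures $\lambda$ and $\mu$, let

$$\nu^i=\mu_1\otimes\dots\otimes\mu_i\otimes\lambda_{i+1}\otimes\dots\otimes\lambda_k.$$

The measures $\nu^{i-1}$ and $\nu^i$ agree outside coordinate $i$. Computing $\Phi_i^b$ under this common marginal, put $\Delta_i=\max_b|(\lambda_i-\mu_i)\Phi_i^b|$ and $\Delta=\sum_i\Delta_i$. By (A.1),

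$$\operatorname{val}_\lambda(g)\le\operatorname{val}_\mu(g)+\Delta.\tag{B.1}$$

Suppose that the $\lambda_i$ are independent empirical measures of $n_i$ draws from the $\mu_i$. Applying Part 1 conditionally on the other coordinates gives

$$\mathbb E\Delta\le C\underline n^{-1/2^r}.\tag{B.2}$$

**Second step: sweeps.** A *sweep from $\lambda$ to $\mu$* transforms an initial strategy $b^0$ into $b^1,\dots,b^k$. At stage $i$, draw a fresh rule of order $r-1$ for the marginal of $\nu^i$ outside coordinate $i$. Apply this one rule to the link of $b^{i-1}$ at every $z\in X_i$. Overwrite all labels that involve coordinate $i$ with its output, and call the result $b^i$.

The rule is independent of $b^{i-1}$. By the induction hypothesis and (A.1),

$$\mathbb E[v_{\nu^i}(g,b^i)\mid b^{i-1}]\ge\mu_i\Phi_i^{b^{i-1}}-\frac C{\sqrt m}\ge v_{\nu^{i-1}}(g,b^{i-1})-\Delta_i-\frac C{\sqrt m}.$$

Summing over $i$, we obtain

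$$\mathbb Ev_\mu(g,b^k)\ge v_\lambda(g,b^0)-\Delta-C/\sqrt m.\tag{B.3}$$

**Third step: a sweep forgets most of its initial strategy.** We claim that after stage $i$ there are designs $E$ and $H$, depending only on the random rules, such that:

- (a) $E$ is $r$-thin and $H$ is $(r-1)$-thin;
- (b) $H_I$ is empty whenever $I$ meets $[i]$;
- (c) $b_J^i(x_J)$ is determined by the tables of $g$ on $V_E(x_J)$ and the labels of $b^0$ on the faces of the tuples in $V_H(x_J)$.

For $i=0$, take every $E_I$ empty and every $H_I$ a singleton.

Suppose that the claim holds after stage $i-1$, and let $D$ be the design of the rule at stage $i$. Labels with $i\notin J$ do not change. If $i\in J$, the new label at $x_J$ is determined by the tables of the link at the points $(x_I,y)$, where $I\subseteq J\setminus\{i\}$ and $y\in D_I$. Each such table depends on two things.

First, it depends on $g$ at $(x_{I\cup\{i\}},y)$. We add $D_I$ to $E_{I\cup\{i\}}$. This is allowed because $D_I$ is $(r-1-|I|)$-thin.

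Second, it depends on the labels of $b^{i-1}$ on the faces of $(x_I,y)$. By (c), these are determined by $g$ and $b^0$ at tuples of the form

$$(x_{I'},y_K,y'),\qquad I'\subseteq I,\quad K\subseteq[k]\setminus(I\cup\{i\}),\quad|I'|+|K|\le r.$$

Here $y'$ lies in the old set $E_{I'\cup K}$ in the case of $g$, and in the old set $H_{I'\cup K}$ in the case of $b^0$. We therefore add

$$D_I|_K\times E_{I'\cup K}\ \text{ to }E_{I'},\qquad D_I|_K\times H_{I'\cup K}\ \text{ to }H_{I'}.$$

The first factor is $(r-1-|I'|)$-thin by (T1). The second factors are $(r-|I'|-|K|)$-thin and $(r-1-|I'|-|K|)$-thin, respectively. By (T2), property (a) is preserved.

No label now uses a set $H_{I'}$ with $i\in I'$, so we empty these sets. If $I'$ meets $[i-1]$, the product added to $H_{I'}$ is empty. This proves the claim.

After stage $k$, only $H_\emptyset$ can be nonempty, and it has at most $Cm_r$ points by (T3). The output therefore depends on $b^0$ only through the list $\beta$ of its labels on the faces of these points. There are at most $\exp(Cm_r)$ such lists. For each fixed $\beta$, the output $b^\beta$ is an $E$-local rule applied to $g$.

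**Fourth step: selection and extension.** Draw a sweep from $\mu$ to $\mu$, and consider the candidates $b^\beta$. Let $\beta^*$ be the list obtained from an optimal strategy. By (B.3) with $\Delta=0$,

$$\mathbb Ev_\mu(g,b^{\beta^*})\ge\operatorname{val}_\mu(g)-C/\sqrt m.$$

Independently, let each $\lambda_i$ be the empirical measure of $m_r$ draws from $\mu_i$. From now on $\Delta$ refers to this $\lambda$, and (B.2) gives $\mathbb E\Delta\le C/\sqrt m$.

Draw a test sample $T$ of $mm_r$ tuples from $\lambda$. Let $\widehat v$ be the largest average payoff of a candidate on $T$, attained at $\widehat\beta$. Let $\xi$ be the largest absolute difference between a candidate's average on $T$ and $v_\lambda(g,b^\beta)$. There are at most $\exp(Cm_r)$ candidates, so Hoeffding's inequality gives $\mathbb E\xi\le C/\sqrt m$. By unbiasedness for the candidate $\beta^*$, and by (B.1),

$$\mathbb E\widehat v\ge\operatorname{val}_\mu(g)-C/\sqrt m,\qquad\widehat v\le\operatorname{val}_\mu(g)+\Delta+\xi.$$

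These two inequalities imply $\mathbb E|\widehat v-\operatorname{val}_\mu(g)|\le C/\sqrt m$.

The selected candidate may overfit $\lambda$. We therefore define $R(g)$ as the output of a fresh sweep from $\lambda$ to $\mu$, started at $b^{\widehat\beta}$. Applying (B.3) conditionally,

$$\mathbb Ev_\mu(g,R(g))\ge\mathbb E[\widehat v-\xi-\Delta]-C/\sqrt m\ge\operatorname{val}_\mu(g)-C/\sqrt m.$$

It remains to check locality. Let $E'$ and $H'$ be the designs of the second sweep. The set $T$ is $r$-thin: its one-coordinate projections have at most $m_r$ points, and its size is at most $m_rm_{r-1}$. Hence $T'=T\cup H'_\emptyset$ is $r$-thin. The payoffs and labels of all candidates on $T'$ are determined by the tables of $g$ on

$$T'\cup\bigcup_{I\in\mathcal J}\big(T'|_I\times E_I\big).$$

This set is $r$-thin by (T2). Adding it to $E'_\emptyset$ turns $E'$ into the required design $D$. ∎

### B.4 Theorem 2.1

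**Bias.** Condition on the array on $[N]^k$. Consider the game $g(\mathbf i,a)=f(Y_{\mathbf i},a)$ with uniform measures, and sample $n_j$ indices with replacement in dimension $j$. As $N\to\infty$, the probability of a repetition tends to zero. Without repetitions, the value of the sampled game has the law of $M_{\mathbf n}$. By (B.1), (B.2) and Lemma 2.1,

$$0\le\mathbb EM_{\mathbf n}(f)-M(f)\le C\underline n^{-1/2^r}.$$

**Fluctuations.** By the Aldous–Hoover–Kallenberg representation (Kallenberg, 2005, Chapter 7), $Y_{\mathbf i}$ is a fixed measurable function of independent variables $U_{J,\mathbf i_J}$, $\emptyset\ne J\subseteq[k]$. Changing one of them changes $M_{\mathbf n}$ by at most $2/\prod_{j\in J}n_j$. The squares of these bounds sum to at most $2^{k+2}/\underline n$. By McDiarmid's inequality, $M_{\mathbf n}(f)-\mathbb EM_{\mathbf n}(f)$ is sub-Gaussian with variance proxy $C/\underline n$. This proves Part 1.

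**Uniformity.** Let $d_{f,f'}(y)=\max_a|f(y,a)-f'(y,a)|$, and let $\mathbb P_{\mathbf n}$ be the empirical measure of the array. Then

$$|M_{\mathbf n}(f)-M_{\mathbf n}(f')|\le\mathbb P_{\mathbf n}d_{f,f'},\qquad|M(f)-M(f')|\le Pd_{f,f'}.$$

Lipschitz functions of finitely many bounded Donsker classes form a Donsker class. So the expected supremum of the i.i.d. empirical process indexed by the $d_{f,f'}$ is bounded (van der Vaart and Wellner, 1996, Sections 2.3 and 2.10). Following Hoeffding, write $\mathbb P_{\mathbf n}$ as an average of empirical measures of $\underline n$ disjoint, hence i.i.d., cells. This gives

$$\mathbb E\sup_{f,f'}|(\mathbb P_{\mathbf n}-P)d_{f,f'}|\le C'\underline n^{-1/2}.$$

By Sudakov's inequality, $\mathcal F$ has an $\eta$-net for $Pd_{f,f'}$ with log-cardinality at most $C'\eta^{-2}$, for $\eta\le1$. Apply the bias bound and the sub-Gaussian maximal inequality on this net:

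$$\mathbb E\sup_{\mathcal F}|M_{\mathbf n}-M|\le C'\big(\underline n^{-1/2^r}+\eta+\eta^{-1}\underline n^{-1/2}\big).$$

Take $\eta=\underline n^{-1/4}$ and use $r\ge2$. ∎

### B.5 Lemma A.3

We use two published results.

- *Codes* (Spielman, 1996). There are binary codes encoding $\ell$ bits into $O(\ell)$ bits, with constant relative distance and encoding circuits of size $O(\ell)$. By prepending the message, we may assume that it is part of the codeword.
- *Assignment testers* (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). A satisfiable Boolean circuit of size $S$ can be turned into $S(\log S)^{O(1)}$ constraints, each on $O(1)$ input or auxiliary bits, with two properties. Every accepted input has an extension satisfying all constraints. Every extension of an input at relative Hamming distance $\rho$ from the accepted inputs violates a fraction $\Omega(\rho)$ of the constraints.

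**First step: a regular system of constraints.** There are absolute constants $d$ and $\kappa$ such that the following holds for all large $L$. Put $\ell=\lceil L/(\log L)^\kappa\rceil$ and $\gamma=(\log L)^{-\kappa-1}$. There is a map $\mathrm{Enc}:\{0,1\}^\ell\to\{0,1\}^L$ and, for each $(s,u)\in[\ell]\times\{0,1\}$, a system $\Gamma_{s,u}$ of $L$ constraints on $(x,\pi)\in\{0,1\}^L\times\{0,1\}^L$, such that:

- (i) Constraint $j$ involves only $x_j$ and $\pi_{t_{j1}},\dots,\pi_{t_{jd}}$. Every address occurs exactly $d$ times among the $t_{jh}$.
- (ii) If $y_s=u$, some $\pi$ satisfies all constraints together with $x=\mathrm{Enc}(y)$.
- (iii) For each $x$ and $s$, there is at most one $u$ for which some $\pi$ violates fewer than $\gamma L$ constraints.

To see this, apply the assignment tester to the circuit that checks that its input is a codeword whose $s$-th message bit is $u$. Duplicate the constraints if necessary, so that there are at least as many as input bits. Replace each input $x_j$ by an auxiliary copy $x'_j$, and add the constraint $x_j=x'_j$. The number of violated constraints is then at least a constant times the Hamming distance from $x$ to the accepted inputs.

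Next apply expander replacement (Papadimitriou and Yannakakis, 1991). Each auxiliary variable is replaced by one copy per occurrence, and its copies are joined by equality constraints along a bounded-degree expander. This bounds the number of occurrences of each variable. It increases the size, and decreases the least number of violations, by at most constant factors.

For large $\kappa$, we can pad with unused variables, trivial constraints and ignored arguments to obtain (i). Property (ii) is preserved throughout. The accepted inputs for $u=0$ and $u=1$ are at Hamming distance $\Omega(\ell)$ from each other, which gives (iii).

**Second step: depth one.** We use a version of the majority random access code (see Ambainis et al., 2008). Let $w=(w_1,\dots,w_L)$ have independent coordinates, equal to $-1,0,1$ with probabilities $1/4,1/2,1/4$. The whole vector is one point of $W_1$. Put $e_j=\mathbb E|w_1+\dots+w_j|$. For $0\le j<L$,

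$$e_{j+1}-e_j=\tfrac12\mathbb P(w_1+\dots+w_j=0)=\tfrac12\tbinom{2j}{j}4^{-j}\ge\frac1{4\sqrt L}.$$

Take $G=\frac12\big((-1)^uw_tb(w)-e_L/L\big)$, with no certificate.

For (M1), let $b(w)$ be the sign of $\sum_t(-1)^{y_t}w_t$, with sign $1$ at zero. By symmetry in $t$, $\Psi(t,y_t,b)=0$ for all $t$.

For (M2), let $\theta_t=\mathbb E[(-1)^u\mid t]$, and let $B$ be a sum of independent Bernoulli variables with means $|\theta_t|$. Symmetry and Jensen's inequality give

$$\mathbb E\Big|\sum_t\theta_tw_t\Big|\le\mathbb Ee_B\le e_L-\frac1{4\sqrt L}\sum_t(1-|\theta_t|).$$

If $y_t$ is the more likely value of $u$ given $t$, then $1-|\theta_t|=2\mathbb P(u\ne y_t\mid t)$. So (M2) holds with $\delta=1/(4\sqrt L)$.

**Third step: increasing the depth.** Start from a memory of depth $r$, large size $L$ and margin $\delta$. We construct one of depth $r+1$, size $L\ell$ and margin $\delta\gamma/(d+2)$. The division into encoded blocks comes from Merlin–Arthur communication protocols (Aaronson and Wigderson, 2009; Chakrabarti et al., 2009).

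The new addresses are pairs $(p,s)\in[L]\times[\ell]$. The new space is $[L]\times W$, with a uniform first coordinate $j$. A new state $b$ is thus a list of old states $b_j$. A new certificate consists of:

- an old state $b^\circ$, stored on the face $w$;
- bits $x_j,v_{j1},\dots,v_{jd}$, stored on the face $j$;
- $d+1$ old certificates for each $j$, stored on the faces $(j,w_K)$ with $K\subsetneq[r]$.

All of these are proper faces of $(j,w)$, and the new alphabet size depends only on $r$.

Let $\chi_j$ indicate that $(x_j,v_{j1},\dots,v_{jd})$ violates constraint $j$ of $\Gamma_{s,u}$. The new payoff is the average of $d+2$ terms:

- the old payoff for address $p$, bit $x_j$ and state $b_j$;
- for each $h\in[d]$, the old payoff for address $t_{jh}$, bit $v_{jh}$ and state $b^\circ$;
- the penalty $-\delta\chi_j$.

Each old payoff uses its own old certificate. Maximizing over these certificates gives

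$$(d+2)\Psi'((p,s),u,b)=\max_{b^\circ,x,v}\mathbb E_j\Big[\Psi(p,x_j,b_j)+\sum_{h=1}^d\Psi(t_{jh},v_{jh},b^\circ)-\delta\chi_j\Big].\tag{B.4}$$

For (M1), given $(y_{p,s})$, let $b_j$ store the string $(\mathrm{Enc}(y_{p,\cdot})_j)_{p\in[L]}$. At address $(p,s)$ take $x=\mathrm{Enc}(y_{p,\cdot})$. Let $b^\circ$ store the string $\pi$ given by (ii), and set $v_{jh}=\pi_{t_{jh}}$. Every term in (B.4) is then nonnegative.

For (M2), fix $b$ and a random triple $(p,s,u)$ with $(p,s)$ uniform. Fix a maximizer in (B.4) for each value of the triple. For each $j$, the address $p$ is uniform. So the old (M2), applied to $b_j$, gives nonrandom bits $\bar x_{p,j}$ with

$$\mathbb E\Psi(p,x_j,b_j)\le-\delta\,\mathbb P(x_j\ne\bar x_{p,j}).$$

For fixed $(p,s,u)$ and uniform $(j,h)$, the address $t_{jh}$ is uniform by (i). So the old (M2), applied to $b^\circ$, gives a string $\pi=\pi^{p,s,u}$ with

$$\mathbb E_j\sum_h\Psi(t_{jh},v_{jh},b^\circ)\le-\delta\,\mathbb E_j\sum_h1\{v_{jh}\ne\pi_{t_{jh}}\}.$$

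If $(\bar x_{p,\cdot},\pi)$ violates constraint $j$, then $\chi_j=1$, or $x_j\ne\bar x_{p,j}$, or $v_{jh}\ne\pi_{t_{jh}}$ for some $h$. Hence

$$(d+2)\,\mathbb E\Psi'\le-\delta\,\mathbb E\big[\text{fraction of }\Gamma_{s,u}\text{ violated by }(\bar x_{p,\cdot},\pi^{p,s,u})\big].$$

By (iii), there are bits $y_{p,s}$ such that this fraction is at least $\gamma$ whenever $u\ne y_{p,s}$. This is (M2).

**Conclusion.** Start from size $L$ at depth one. At depth $r$, the size is at least $L^{2^{r-1}}/(\log L)^{C_r}$ and the margin is at least $L^{-1/2}/(\log L)^{C_r}$. Choose $L=\lceil C n^{2^{1-r}}(\log 2n)^{C}\rceil$, with $C$ large enough in terms of $r$. ∎

### B.6 Theorem 2.2

Take the memory of Lemma A.3. We define a game of order $r$ on coordinates $(z,w_1,\dots,w_r)$. Any further coordinates have a single type and are ignored.

The first type is $z=(t_1,t_2,t_3,\sigma)\in[L]^3\times\{0,1\}$. A strategy stores a state $b$ on the face $w$, three bits $u_h$ on the face $z$, and three certificates $c^h$ on the faces $(z,w_K)$ with $K\subsetneq[r]$. This needs only $q_r$ labels. The payoff is

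$$\frac14\Big[\sum_{h=1}^3G\big(t_h,u_h,w,b(w),c^h(w)\big)-\delta\,1\{u_1\oplus u_2\oplus u_3\ne\sigma\}\Big].$$

The addresses $t_h$ are independent and uniform. As in Bogdanov et al. (2002), we compare random and planted parity equations.

- Under the *null* law, $\sigma$ is an independent fair bit. Apply (M2) to $(t_h,u_h)$ with $h$ uniform. By a union bound, the value is at most $-\frac\delta4\mathbb P(y_{t_1}\oplus y_{t_2}\oplus y_{t_3}\ne\sigma)=-\delta/8$.
- Under the law *planted* with $y\in\{0,1\}^L$, we set $\sigma=y_{t_1}\oplus y_{t_2}\oplus y_{t_3}$. By (M1), the value is at least $0$.

A sample of at most $n$ types $z$ gives at most $n$ linear forms over $\mathbb F_2$. For $s$ given forms to sum to zero, their $3s$ addresses must match in pairs. So the forms are linearly dependent with probability at most

$$\sum_{s=1}^n\binom ns\Big(\frac{3s}L\Big)^{3s/2}\le\sum_{s\ge1}\big(e\,3^{3/2}(n/L)^{3/2}\big)^s\le\sum_{s\ge1}8^{-s}=\frac17.$$

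**Part 2.** Let the planted string be uniform. Given linearly independent forms, the sampled bits $\sigma$ are independent and fair under both laws. So the two sample distributions are within $1/7$ in total variation. By Lemma 2.1, the values of $M$ differ by at least $\delta/8$. Le Cam's argument gives a worst-case risk of at least a constant times $\delta$.

**Part 1.** Under the null law, choose $y$ solving the sampled equations if possible, and arbitrarily otherwise. Use the state and certificates of (M1), with $u_h=y_{t_h}$. This strategy depends only on the sample of the first dimension, so averaging over the other samples is unbiased. For all sample sizes with $n_1\le n$, we get

$$\mathbb EM_{\mathbf n}-M\ge-\delta/28+\delta/8\ge\delta/16.\tag{B.5}$$

To obtain a single array, let game $l\ge1$ be the null game built for sample size $2^l$, with margin $\delta_l$. Each unit independently draws a scale $l$ with probability $\omega_l\propto l^{-2}$, and then a type in game $l$. The payoff is that of game $l$ if all $k$ units have scale $l$, and zero otherwise.

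Different scales use different faces. If $N_{jl}$ counts the units of dimension $j$ and scale $l$, then

$$M_{\mathbf n}=\sum_l\frac{N_{1l}\cdots N_{kl}}{n^k}\,M^{(l)}_{(N_{1l},\dots,N_{kl})}.\tag{B.6}$$

The weights have expectations $\omega_l^k$. Letting $n\to\infty$ gives $M=\sum_l\omega_l^kM^{(l)}$. Conditionally on the counts, each game has nonnegative bias by Lemma 2.1. Moreover, (B.5) applies to $l=\lceil\log_2n\rceil$. The total bias is therefore at least $\omega_l^k\delta_l/16\ge\rho_n$, for suitable $c$ and $c'$. ∎

### B.7 Theorem 3.1

**Part 1.** We use induction on $r$, with constants depending only on $r$ and $q$. The bound is trivial for $n<k^3$, so assume $n\ge k^3$.

*First step: adding one unit.* Consider $2n$ units, arranged in pairs $\{j,n+j\}$. Let $S$ contain one unit of each pair, and let $a$ be a labeling. For $z\in[2n]$, define

$$\Phi^{a,S}(z)=\max\frac1{kn^{k-1}}\sum_{\mathbf i}f(Y_{\mathbf i},a_{\mathbf i}).$$

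The sum is over tuples of distinct elements of $S\cup\{z\}$ that contain $z$. The maximum is over the labels of sets containing $z$, the other labels being those of $a$. Replacing the normalized sum by the average changes $\Phi^{a,S}(z)$ by at most $k^2/n$.

Take $S=[n]$, let $a$ be optimal on $S$, and write $\Phi=\Phi^{a,S}$. Then

$$M_n\le\frac1n\sum_{j\le n}\Phi(j)+\frac{k^2}n.$$

For $z>n$, extending $a$ shows that the profiled criterion on $[n]\cup\{z\}$ is at least

$$\Big(1-\frac k{n+1}\Big)M_n+\frac k{n+1}\Big(\Phi(z)-\frac{k^2}n\Big).$$

Averaging over $z>n$ and using exchangeability,

$$\mathbb EM_n-\mathbb EM_{n+1}\le\frac k{n+1}\Big(\mathbb E\max_{a,S}\frac1n\sum_{j\le n}\big[\Phi^{a,S}(j)-\Phi^{a,S}(n+j)\big]+\frac{2k^2}n\Big).$$

Swapping the two units of a pair preserves both the law of the array and the family of all $(a,S)$. We may therefore insert independent random signs in the sum. With $\mathcal H=\{\Phi^{a,S}\}$, this gives

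$$\mathbb EM_n-\mathbb EM_{n+1}\le\frac{2k}n\Big(\mathbb E\mathfrak R_n(\mathcal H)+\frac{k^2}n\Big).\tag{B.7}$$

*Second step: bounding $\mathfrak R_n(\mathcal H)$.* Condition on the array. We show that

$$\mathfrak R_n(\mathcal H)\le Ck^{r-1/2}n^{-1/p_r}.\tag{B.8}$$

For $r=1$, use Lemma A.1.2, with $\zeta$ a list of $k-1$ independent uniform pairs and $N\le(2q)^k$.

For $r\ge2$, draw pairs independently and uniformly, and let $x_1,x_2,\dots$ be their members in $S$. Fix $z$. Define the payoff of $k-1$ draws by inserting $z$ and averaging $f$ over its $k$ possible positions. Set the payoff to zero if the $k$ units are not distinct. Freeze the labels not involving $z$ at $a$.

This is a jointly exchangeable, dissociated problem of arity $k-1$ and order $r-1$. By the representative argument, its population value is $\Phi^{a,S}(z)$. Let $\widehat\Phi^{a,S}(z)$ be its profiled criterion on the first $s\ge k$ draws. By induction, the bias is at most $Ck^{r-1/2}s^{-1/p_{r-1}}$. By bounded differences, the variance is at most $Ck^2/s$.

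Given the sampled pairs, the function $\widehat\Phi^{a,S}$ is determined by $x_1,\dots,x_s$ and the labels of $a$ on their subsets. There are at most $2^sq^{(s+1)^r}$ possibilities. Take $s=\lceil(Ck^{r-1/2}/\eta)^{p_{r-1}}\rceil$. Lemma A.1.1 with $p=rp_{r-1}=p_r$ gives (B.8).

Now sum (B.7) over all sample sizes from $n$ onwards. This yields $\mathbb EM_n-M\le Ck^{r+1/2}n^{-1/p_r}+Ck^3/n$. Since $n\ge k^3$, we have $k^3/n\le k^{3/2}n^{-1/2}$, and Part 1 follows.

**Part 2.** Repeat the last two parts of Section B.4. The independent variables of the representation are now indexed by sets of at most $k$ units. Each changes $M_n$ by at most $2k/n$, and their individual bounds sum to at most $2^{k+1}$. So the variance proxy is again $O(1/n)$. Hoeffding's averaging uses $\lfloor n/k\rfloor$ disjoint cells.

**Part 3.** In the constructions of Section B.6, let each unit first draw a uniform *role* in $[k]$, and then a type for that dimension. Set the payoff of $\mathbf i$ to zero unless $i_j$ has role $j$ for every $j$. Then (B.6) holds with $n(n-1)\cdots(n-k+1)$ in the denominator, and the weights have expectations $(\omega_l/k)^k$. Population values and lower bounds are multiplied by $k^{-k}$. At most $n$ units have the first role, so the total variation bound is unchanged. ∎

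### B.8 Proposition 3.1

Use Lemma A.2.2 with $m=\lceil C/\varepsilon^2\rceil$. By (T3), $|D_\emptyset|\le Cm_{r+1}\le C\varepsilon^{-2^{r+1}}$.

Suppose that an exponent $p<2^{r+1}$ were achievable. We may assume $p>2$. Apply such an estimator to links, as in the first step of Section B.3. Section B.4 then bounds the bias by $Cn^{-1/p}$ for order $r+1$ and arity $k+1$. This contradicts Theorem 2.2. ∎

### B.9 Corollary 4.1

Let $G$ be the hypergraph, and let $\operatorname{rej}(G')$ be the probability that the test rejects $G'$. Put

$$V=\min_{G'}\{\operatorname{dist}(G,G')+\operatorname{rej}(G')\}.$$

Choosing a nearest member of $\mathcal P$ gives $V\le\operatorname{dist}(G,\mathcal P)+\varepsilon$. Every $G'$ is either within $\varepsilon$ of $\mathcal P$ or has $\operatorname{rej}(G')\ge1-\varepsilon$. In both cases its objective is at least $\operatorname{dist}(G,\mathcal P)-\varepsilon$. So $|V-\operatorname{dist}(G,\mathcal P)|\le\varepsilon$.

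Let $n$ be the stated sample size. If $N\le n$, read all of $G$. Otherwise, draw vertices independently and uniformly, and let binary labels on $r$-sets describe $G'$.

On a tuple of $k$ distinct vertices, let $-2f$ be the sum of two terms. The first indicates that $G$ and $G'$ differ on the first $r$ vertices. The second is the probability that the test rejects $G'$ on the tuple. Let $f=0$ on tuples with a repetition.

The representative argument gives $|2M+V|\le k^2/N\le k^2/n$. By Theorem 3.1.1 and bounded differences,

$$\mathbb E|M_n-M|\le Ck^{r+1/2}n^{-1/p_r}+Ck/\sqrt n.$$

For $C_r$ large enough, Markov's inequality shows that $-2M_n$ is within $\varepsilon$ of $V$ with probability at least $2/3$. ∎
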